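# Worst-Case Length of the LARS Path for Detecting Block Boundaries in Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brault, Chiquet and Lévy-Leduc estimate the block boundaries of an $n\times n$ matrix by following a Lasso path until $s$ coefficients are nonzero. Their algorithm costs $O(mn^2+ms^2)$, where the number $m$ of steps is left unbounded. In one dimension, $s$ steps suffice. We prove that in two dimensions the worst-case number of knots on this part of the path is $(2en^2/s)^{\Theta(s)}$, for all large $n$ and all $27\le s\le n^2$. The bound obtained by counting signed supports is thus optimal up to the constant in the exponent. We also construct matrices of zeros and ones whose complete path has $2^{\Theta(n^2)}$ knots. In all our examples the design is the one imposed by the method, and only the data matrix is chosen.

## 1 Introduction

HiC experiments produce large matrices whose block structure describes the folding of a chromosome. To find the blocks, Brault, Chiquet and Lévy-Leduc [2] solve a Lasso problem with design $\mathbf T\otimes\mathbf T$, where $\mathbf T$ is the lower triangular matrix of ones. Their package `blockseg` runs the LARS homotopy [4] until $s$ variables are active. They reduce the cost of one step to $O(n^2+s^2)$, but do not bound the number of steps. The penalty is essentially the Hardy–Krause variation, and the later studies [5, 12] concern its statistical risk.

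For one-dimensional signals [8] the question is settled. A change-point that has entered the path never leaves it [6, 15], so $s$ steps suffice. Even with arbitrary penalty weights, the longest path has $\Theta(n^2)$ pieces [1].

For general designs with $p$ variables, Mairal and Yu [11] showed that the path can have $(3^p+1)/2$ pieces. This is the closest earlier result; see [7, 9] for its predecessors. Their design is built for the purpose, with columns of exponentially different sizes. Sharma [13] recently gave a version of polynomial bit length, whose entries are still exponentially separated. Polynomial bounds hold when the design is randomly perturbed [10, 13].

None of these results covers the method of [2], and a lower bound for it meets three obstacles. First, the design is a fixed matrix of zeros and ones with polynomial condition number. Second, fewer than $s$ variables must be active from the very beginning of the path. Third, HiC matrices contain counts, so one would like examples that do not rely on high-precision data.

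We determine the worst case in both $n$ and $s$, up to the constant in the exponent, for large $n$ and $s\ge27$. We also show that exponentially long paths occur for binary data. To our knowledge, no superpolynomial lower bound was known for this design. We borrow three ideas: the dual "taut string" view of total variation [3, 15], the multiplication of oscillations under composition [9, 11, 14], and the classical method of images.

Section 2 states the results. Section 3 describes the components of the examples, and Section 4 concludes. The proofs are in Appendix A.

## 2 Framework

### 2.1 Modeling

Given a real $n\times n$ matrix $Y$, the estimator of [2] is

$$\widehat B(\lambda)=\operatorname*{Argmin}_B\Big\{\tfrac12\|Y-\mathbf TB\mathbf T^\top\|_2^2+\lambda\|B\|_1\Big\},$$

where the norms are entrywise and the parameter $\lambda_n$ of [2] equals $2\lambda$. The path $\lambda\mapsto\widehat B(\lambda)$ is unique, continuous and piecewise affine. Its breakpoints are called *knots*. As in [2], the active set $\widehat{\mathcal A}(\lambda)$ is the support of $\widehat B(\lambda)$.

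Let $m(Y,s)$ be the number of knots larger than $\sup\{\lambda>0:|\widehat{\mathcal A}(\lambda)|\ge s\}$, with $\sup\emptyset=0$, and let

$$m(n,s)=\max_{Y\in\mathbb R^{n\times n}}m(Y,s).$$

Any algorithm that records the exact path until $s$ variables are active needs at least $m(Y,s)$ steps.

From now on we number rows and columns in reverse order, and call a pair $(i,j)$ a *site*. The Gram matrix of the design becomes $\Gamma=G\otimes G$, with $G_{ik}=\min(i,k)$. Put $S_{ij}=\sum_{k\le i,\,l\le j}Y_{kl}$. Then $Y=\Delta S$, where

$$(\Delta S)_{ij}=S_{ij}-S_{i-1,j}-S_{i,j-1}+S_{i-1,j-1}$$

and arrays vanish in row 0 and column 0. In terms of the correlations $C=S-\Gamma B$, the Karush–Kuhn–Tucker (KKT) conditions say that $B=\widehat B(\lambda)$ if and only if

$$|C_p|\le\lambda\ \text{ for all sites }p,\qquad C_p=\lambda\operatorname{sign}(B_p)\ \text{ if }B_p\ne0.\tag{1}$$

The equicorrelation set $\widehat{\mathcal E}(\lambda)=\{p:|C_p|=\lambda\}$ contains $\widehat{\mathcal A}(\lambda)$.

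### 2.2 Theoretical results

**Proposition 1.** *There are absolute constants $\alpha>0$ and $n_0$ such that, for $n\ge n_0$ and $27\le s\le n^2$,*

$$\Big(\frac{2en^2}{s}\Big)^{\alpha s}\le m(n,s)\le\Big(\frac{2en^2}{s}\Big)^{s}.$$

*If moreover $s\le\sqrt n$, the lower bound holds for every $Y$ in a nonempty open set, even when $\widehat{\mathcal A}$ is replaced by $\widehat{\mathcal E}$ in the stopping rule.*

**Proposition 2.** *There are absolute constants $\alpha>0$ and $s_0$ such that, whenever $s_0\le s\le n^2$, some $Y\in\{0,1\}^{n\times n}$ satisfies $m(Y,s)\ge2^{\alpha s}$. In particular, the longest complete path of a binary $n\times n$ matrix has $2^{\Theta(n^2)}$ knots.*

These propositions rest on three lemmas. The first gives long paths with few active variables. The second gives long paths with bounded integer data, and the third makes such data binary.

**Lemma 3.** *Let $K\ge1$, $b\ge5$ and $n\ge700Kb^4$ be integers.*

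*(i) If $s>14K+12$, then $m(Y,s)\ge(b-3)^K$ on a nonempty open set of matrices $Y$, even with $\widehat{\mathcal E}$ in place of $\widehat{\mathcal A}$.*

*(ii) If $b\le K$ and $s>53K^2$, then $m(n,s)\ge(b-3)^{K^2}$.*

**Lemma 4.** *There are integers $D,q$ and a constant $\alpha>0$ such that, for every large multiple $n$ of $D$, some $Y\in\{0,\dots,q\}^{n\times n}$ has at least $2^{\alpha n^2}$ knots in an open interval $I\subset[1,\infty)$ on which every $C_p$ keeps a constant nonzero sign.*

**Lemma 5.** *Let $Y\in\{0,\dots,q\}^{n\times n}$, and suppose that every $C_p$ keeps a constant nonzero sign on $I\subset[1,\infty)$. Then there is a binary matrix of order $q^2n$ whose solution at $q^3\lambda$, for every $\lambda\in I$, equals $\widehat B_{ij}(\lambda)/q$ at the sites $(q^2i,q^2j)$ and zero elsewhere.*

*Remark.* In [2] one takes $s=K^2$, where $K$ bounds the numbers of row and column change-points. There are at most $n^{2K}$ such segmentations. For $27\le K^2\le n$ and $n\geq n_0$, Proposition 1 gives paths with at least $n^{\alpha K^2}$ knots. Once $K$ exceeds a constant, the path can therefore be longer than the list of all segmentations.

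*Remark.* The examples for $s>\sqrt n$ and the binary examples have ties, so that $\widehat{\mathcal E}$ may be much larger than $\widehat{\mathcal A}$. In these cases our statements use the active set as defined in Section 2.1.

## 3 Construction of the examples

### 3.1 An obstacle problem

The inverse $L$ of $G$ is tridiagonal, with off-diagonal entries $-1$ and diagonal $(2,\dots,2,1)$. Put $M=\Gamma^{-1}=L\otimes L=\Delta^\top\Delta$. Two distinct sites are *neighbours* if each of their coordinates differs by at most one. Away from the last row and column, the entries of $M$ are:

- $4$ on the diagonal;
- $-2$ between horizontal or vertical neighbours;
- $1$ between diagonal neighbours;
- $0$ otherwise.

Choose a set $\Omega$ of sites and arrays $Q,\psi,\sigma$, with $\sigma=\pm1$ on $\Omega$. Let $W(t)$ solve

$$\min_W\ \tfrac12\langle W,MW\rangle+\langle Q-tM\sigma,W\rangle\quad\text{subject to}\quad\sigma_p(W_p-\psi_p)\ge0\ \ (p\in\Omega).\tag{2}$$

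A *contact* is a site where the constraint is an equality. Define

$$B=MW+Q-tM\sigma,\qquad\text{that is,}\qquad W=t\sigma+\Gamma(B-Q).\tag{3}$$

A feasible $W$ solves (2) exactly when $B$ is supported on the contacts and $\sigma B\ge0$. Products of arrays are entrywise.

**Lemma 6.** *Let $S=\lambda_0\sigma+\Gamma Q+\psi$ on $\Omega$ and $S=0$ elsewhere. Let $Y=\Delta S$ and $\lambda=\lambda_0+t>0$. Suppose that $\sigma(W-\psi)<2\lambda$ on $\Omega$ and $|\Gamma B|<\lambda$ outside $\Omega$. Then $\widehat B(\lambda)=B(t)$, the set $\widehat{\mathcal E}(\lambda)$ is the set of contacts, and*

$$\sigma C=\lambda-\sigma(W-\psi)\quad\text{on }\Omega.\tag{4}$$

*If $\lambda_0$ is large enough, the hypotheses hold for all $t\ge-1$.*

We shall hold $W$ at zero on certain sites, called *pins*, by making $\sigma Q$ large there. The sites between the pins form a circuit. Since $M\sigma$ vanishes wherever $\sigma$ locally depends on one coordinate only, we can arrange that $t$ acts on a single site of this circuit.

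### 3.2 Sliders

Our first component is a change-point that slides through $b-1$ consecutive rows as an input $x$ increases. It will multiply the number of oscillations by $b-2$ while using at most two of these rows at a time. It is governed by the system

$$\beta\ge0,\qquad v+H\beta\ge\psi,\qquad (v+H\beta)_l=\psi_l\ \text{ if }\beta_l>0.\tag{5}$$

**Lemma 7.** *Let $b\ge5$ and $\rho=1/(40b^3)$. Let $H$ be a positive definite matrix of order $b-1$ such that, for some $h>0$ and all $k,l$,*

$$h\le H_{kl}\le(1+\rho)h-b/8.\tag{6}$$

*Put $\mu_k=(1+(-1)^k\rho)/(hk)$. There exist $\psi\in\mathbb R^{b-1}$ and $0=x_1<\dots<x_{b-1}<4$ with the following properties.*

*(i) Let $z_k=x_k/2+k\mu_k/4$ and $v_l=\{(b-l)x_k+lz_k\}/(2b)$. Then the vector $\beta$ whose only nonzero coordinate is $\beta_k=\mu_k$ solves (5).*

*(ii) If $l\mapsto v_l$ is nonnegative and affine, and $\beta$ solves (5), then $(v+H\beta)_l=\psi_l$ for at most two indices $l$.*

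### 3.3 Doublers

A chain of sliders requires very precise data. Our second component requires no data at all. It acts on a pair of values and doubles the number of times this pair winds around the origin.

```
      -2  -1   0   1   2   3   4   5   6
 -2    .   .   .   .   o   o   .   .   .
 -1    .   .   .  x2   .   .   o   *   .
  0    .   .   o   .   .   .   *   o   .
  1    .  x1   .   o   *   .   .   .   o
  2    o   .   .   *   o   .   .   .   o
  3    o   .   .   .   .   o   .  y2   .
  4    .   o   *   .   .   .   o   .   .
  5    .   *   o   .   .  y1   .   .   .
  6    .   .   .   o   o   .   .   .   .
```

*Figure 1: A doubler in local coordinates, with inputs $x_1,x_2$, outputs $y_1,y_2$, free sites (circles), switches (stars) and pins (dots).*

**Lemma 8.** *Prescribe $W=x\in\mathbb R^2$ at the inputs, and $W=0$ at the outputs and pins. Minimize $\langle W,MW\rangle$ over the free sites and switches, with $W\ge0$ at the switches. Let $g(x)$ be the pair of values of $-MW$ at the outputs. Then $g$ maps $\mathbb R^2\setminus\{0\}$ to itself with degree $\pm2$. The same holds with $W\le0$ at the switches.*

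## 4 Conclusion

In the worst case, the number of steps in the algorithm of [2] is a fixed power of the number of signed supports, and it remains exponential for binary matrices. The obstruction is the length of the output, so it applies to every exact path algorithm. It does not apply to solving the problem at one value of $\lambda$.

We have not optimized the constants. Our results do not concern the typical number of steps under the noise model of [2], and they are compatible with the timings reported there.

## Appendix A: Proofs

### A.1 Proofs of the construction lemmas

**Proof of Lemma 6.** By (3), the array $C=S-\Gamma B$ satisfies (4) on $\Omega$ and equals $-\Gamma B$ elsewhere. The hypotheses then give (1), with $|C_p|=\lambda$ exactly at the contacts.

For large $t$, the unconstrained minimizer $t\sigma-\Gamma Q$ is feasible, so $B=0$. Hence $B$ and $W-t\sigma$ are bounded on $t\ge-1$. They do not depend on $\lambda_0$, which proves the last claim. ∎

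**Proof of Lemma 7.** Put $\xi_l=\frac12-\frac{l}{4b}$, which lies in $(\frac14,\frac12)$ for $0<l<b$. Define

$$x_1=0,\qquad x_{k+1}=x_k+\frac1{k(k+1)\,\xi_{k+1/2}},\qquad A_k(l)=\xi_lx_k+\frac1k.$$

Then $x_k<4$ and

$$A_{k+1}(l)-A_k(l)=\frac{k+\frac12-l}{4b\,k(k+1)\,\xi_{k+1/2}}.$$

This difference is negative for $k<l$ and positive for $k\ge l$. Its modulus is at least $1/(4b^3)=10\rho$. Therefore

$$A_k(l)\ge A_l(l)+10\rho\qquad(k\ne l).\tag{7}$$

For the vectors $v$ and $\beta$ in (i), the $l$-th coordinate of $v+H\beta$ is

$$P_k(l)=\xi_lx_k+\mu_k\Big(H_{lk}+\frac{kl}{8b}\Big).$$

By (6), $|P_k(l)-A_k(l)|\le3\rho$. Set $\psi_l=P_l(l)$. Then (7) gives $P_k(l)>\psi_l$ for $l\ne k$, which proves (i). Note also that $\psi_l\le A_1(l)+3\rho\le2$.

For (ii), suppose that equality holds at $k'<k<k''$, and write $k=\theta k'+(1-\theta)k''$. Put $\tau=h\sum_l\beta_l$. Every coordinate of $H\beta$ lies in $[\tau,(1+\rho)\tau]$. Since $v\ge0$, we have $\tau\le\psi_k\le2$. Since $v$ is affine,

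$$\psi_k-\theta\psi_{k'}-(1-\theta)\psi_{k''}\le\rho\tau\le2\rho.$$

But $A_k$ is affine too, so (7) shows that the left side is at least $10\rho-6\rho$. This is a contradiction. ∎

**Proof of Lemma 8.** The free sites and switches form three branches, and no two sites in different branches are neighbours. The central branch feels the input $x_1+x_2$ and acts equally on both outputs. Each side branch joins one $x_k$ to $y_k$. The table gives the minimizers for one input of each sign.

| Branch | Input | Free sites, from input to output | Each switch | Contribution to $g$ |
|---|---|---|---|---|
| side | $704$ | $-245,\,-138,\,62,\,18,\,-6,\,-3$ | $32$ | $3$ |
| side | $-448$ | $153,\,82,\,-22,\,6,\,-2,\,-1$ | $0$ | $1$ |
| central | $1268$ | $-357,\,160,\,45,\,-12,\,3$ | $82$ | $-3$ |
| central | $-780$ | $209,\,-56,\,15,\,-4,\,1$ | $0$ | $-1$ |

Indeed, in each line $MW=0$ at the free sites and at the positive switches, and $MW>0$ at the zero switches. By positive homogeneity,

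$$g_k(x)=\varphi(x_k)-\chi(x_1+x_2),$$

$$\varphi(u)=\max\Big(\frac{3u}{704},\frac{-u}{448}\Big),\qquad\chi(u)=\max\Big(\frac{3u}{1268},\frac{-u}{780}\Big).$$

Follow the boundary of the square $[-1344,704]^2$. Since $\varphi(-1344)=\varphi(704)=3$, the function $g_1-g_2$ vanishes only at the four corners and changes sign at each. At consecutive corners, $x_1+x_2$ equals $1408,-640,-2688,-640$, so $g_1$ has signs $-,+,-,+$. The curve $(g_1,g_1-g_2)$ thus avoids the origin and winds around it twice. Homogeneity gives the claim.

Reversing the constraints replaces $g(x)$ by $-g(-x)$, which has the same degree. ∎

### A.2 Proof of Lemma 3

**Step 1: coarse grids.** Choose coarse rows $1=r_1<r_2<\cdots$ and finitely many coarse columns $1,3,5,\dots$ Write $[a,c]=(r_a,2c-1)$ for the *coarse* sites, and call all other sites *fine*.

Let $\overline W$ interpolate the coarse values $w$ of $W$. It is affine in each variable between consecutive coarse lines, and constant in that variable after the last one. The array $M\overline W$ is supported on coarse sites, where $Z=W-\overline W$ vanishes. Hence

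$$\langle W,MW\rangle=\langle w,\overline Mw\rangle+\langle Z,MZ\rangle.\tag{8}$$

Here $\overline M$ is a Kronecker product of two tridiagonal matrices. Their off-diagonal entries are minus the inverse gaps between coarse lines. Each diagonal entry is the sum of the inverses of the adjacent gaps, counting a gap of 1 before the first line. Thus $\overline M$ couples exactly the neighbours in the coarse grid.

A *wire* is a sequence of coarse sites starting at $[1,1]$, two of which are coarse neighbours exactly when they are consecutive. A *link* is a pair of consecutive sites.

Consider a link from $x=[a,c]$ to $y=[a+1,c+1]$, with $c\ge2$ and $r_{a+1}-r_a=r_{a+2}-r_{a+1}=b$. A *slider* on this link consists of the fine sites $p_l=(r_a+l,2c)$, $1\le l<b$. It comes with the auxiliary site $z=[a+1,c]$. The *circuit* is the wire together with the auxiliary sites. We use the same letter for a circuit site and for the value of $W$ there.

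*Layout 1, for (i).* There are $2K+2$ coarse rows and columns, with $r_a=N+(a-2)b$ for $a\ge2$ and $N=160Kb^4$.

- The wire is $[a,a]$, $a\le2K+1$, with a slider on each link that starts at an even $a$.
- The pins are the sites $[a,c]$ outside the circuit with $-2\le a-c\le3$. They include all coarse neighbours of the circuit.
- We take $\sigma\equiv1$.

*Layout 2, for (ii).* There are $7K$ coarse rows and $6K$ coarse columns. For $0\le\nu<K$, the gaps after coarse rows $7\nu+1$ and $7\nu+5$ equal $N=320b^4$. The other row gaps equal $b$. *Strip* $\nu$ begins at row $r_{7\nu+1}$ and ends just before the next strip.

- In strip $\nu$ the wire goes from $[7\nu+1,1]$ to $[7\nu+2,2]$. It moves right by diagonal steps, bouncing between coarse rows $7\nu+2$ and $7\nu+5$, until $[7\nu+5,6K-1]$. It then visits $[7\nu+6,6K]$ and returns along coarse row $7\nu+7$, from coarse column $6K-1$ to coarse column 2.
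- There is a slider on the link starting at $[7\nu+3,6\nu'+3]$, for each $0\le\nu'<K$. Its translates by $\pm3$ columns are called its *shields*.
- The pins are all coarse sites outside the circuit, and the fine sites where slider columns meet the rows $r_{7\nu+1}$ and $r_{7\nu+6}$.
- We take $\sigma=\overline\sigma$, with $\sigma_{[a,c]}=-1$ if $c\equiv2\pmod3$ and $\sigma_{[a,c]}=1$ otherwise. Thus $\sigma=-1$ on shields, and $\sigma=1$ on sliders and on the four corners of their cells.

Both layouts fit in the matrix. In both, $\Omega$ consists of the circuit, the pins, the sliders and any shields. We take $\psi=0$ outside the sliders, and $Q=0$ outside the wire and the pins.

Three properties follow from these descriptions:

- The only circuit neighbours of an auxiliary site $z$ are its $x$ and $y$.
- The array $M\sigma$ is positive at $[1,1]$, and is otherwise supported on coarse pins.
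- If $W$ vanishes on the coarse pins of a strip, then $\overline W$ vanishes on its shields and fine pins.

**Step 2: elimination of the fine sites.** For a slider site $p=(i,j)$, put

$$f_p(i',j')=G_1(i,i')\,G_2(j,j'),\qquad Z_p=f_p-\overline{f_p}.$$

In Layout 1, take $G_1=G_2=G$. In Layout 2, take the Green functions of the intervals $(i_0,i_1)=(r_{7\nu+1},r_{7\nu+6})$ and $(j-3,j+3)$. That is,

$$G_1(i,i')=\frac{(\min(i,i')-i_0)\,(i_1-\max(i,i'))}{i_1-i_0}$$

inside the interval and $G_1=0$ outside it, and similarly for $G_2$.

The array $Z_p$ vanishes on coarse sites, pins, shields and all other sliders. In Layout 1, this holds because different sliders lie in different row gaps and different column gaps. In Layout 2, it holds because $f_p$ vanishes outside an open rectangle bounded by coarse lines.

At fine sites we have $MZ_p=Mf_p$. Apart from the pins, its nonzero values at fine sites are $1$ at $p$ and, in Layout 2, $-\frac12$ at the two shield sites $(i,j\pm3)$. For each slider, the matrix

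$$H_{kl}=Z_{p_k}(p_l)=\langle Z_{p_k},MZ_{p_l}\rangle$$

is therefore the Gram matrix of independent arrays, and is positive definite.

Interpolation lowers $G_2(j,j)$ by $\frac12$. It lowers $G_1(r_a+k,r_a+l)$ by $\gamma_{kl}=\min(k,l)-kl/b\in[0,b/4]$. Hence

$$H_{kl}=\tfrac12G_1(r_a+k,r_a+l)+\gamma_{kl}\big(G_2(j,j)-\tfrac12\big).$$

Let $h=\min_{k,l}H_{kl}$. In Layout 1 we have $j\le4K$, so $H_{kl}-h\le b/2+bK$, while $\rho h\ge\rho N/2=2bK$. In Layout 2 we have $G_2(j,j)=\frac32$, and $G_1$ is 1-Lipschitz in each variable and at least $N/2$ on the slider. So $H_{kl}-h\le5b/4$, while $\rho h\ge\rho N/4=2b$. Condition (6) holds in both cases.

Now impose $W=0$ on all pins, and fix the coarse values. On each slider, let $v_l=\overline W(p_l)$ and let $\beta$ be the unique solution of (5). Then

$$Z=\sum_p\beta_pZ_p\tag{9}$$

is the optimal $Z$ in (2). Indeed, it is feasible and has multipliers $\beta_p\ge0$ on the sliders. On the shields, where $W=0$ and $\sigma=-1$, its multipliers are $-\beta_p/2\le0$.

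In Layout 1, the coarse sites outside $\Omega$ are decoupled from the circuit and take the value zero. By (8), the pinned problem reduces to minimizing

$$F=\tfrac12\langle w,\overline Mw\rangle+\langle Q-tM\sigma,w\rangle+\sum_{\text{sliders}}\ \max_{\beta\ge0}\Big\{\langle\beta,\psi-v\rangle-\tfrac12\langle\beta,H\beta\rangle\Big\}$$

over the circuit values, subject to $\sigma w\ge0$. Here $v_l=\{(b-l)x+l(y+z)\}/(2b)$. Each maximum is a convex $C^1$ function of $v$ with gradient $-\beta$, so $F$ is strongly convex and $C^1$.

**Step 3: multiplication of the oscillations.** At the minimizer of $F$, call a wire site $u$ *open* if $\sigma_uW_u>0$, and *closed* if $\sigma_u\partial_uF>0$. A closed site has $W_u=0$. Both properties survive small changes of the data. Say that $u$ makes $m$ *sweeps* if it is alternately open and closed at some times $t_0<\dots<t_m$ in $[-1,1]$.

The *data* of a link from $x$ to $y$ are $Q_y$ and, if it has a slider, the values of $\psi$ there. Suppose that all later links have zero data. Given $x$, the later variables minimize $F$. Impose $y=0$ in this partial minimization. The variables beyond $y$ then vanish, and so does their contribution to $\partial_yF$. Let $d(x)$ be the resulting value of $\sigma_y\partial_yF$.

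If $d(x)>0$, this point is optimal without the extra condition, and $y$ is closed. If $d(x)<0$, it is not optimal, so $y$ is open. We now choose reference data for which $d$ alternates in sign.

For a link without a slider, take $Q_y=-\sigma_x\overline M_{xy}$. Then $d(x)=\sigma_y\overline M_{xy}(x-\sigma_x)$ has opposite signs at $\sigma_xx=0$ and $\sigma_xx=2$.

For a link with a slider, take $\psi$ from Lemma 7 and $Q_y=3/(4bh)$. We have $\overline M_{zz}=2/b$, $\overline M_{xz}=\overline M_{yz}=-1/b$ and $\overline M_{xy}=1/(2b)$. At $y=0$ this gives

$$\partial_zF=\frac{2z-x}{b}-\sum_l\frac{l\beta_l}{2b},\qquad\partial_yF=Q_y-\frac{2z-x}{2b}-\sum_l\frac{l\beta_l}{2b}.$$

For $x=x_k$, Lemma 7(i) shows that $\partial_zF=0$ at $z=z_k>0$. Consequently

$$d(x_k)=Q_y-\frac{3k\mu_k}{4b}=(-1)^{k+1}\frac{3\rho}{4bh},\qquad1\le k\le b-1.$$

Start with $\psi=0$, and with $Q=0$ on the wire. The same argument shows that $[1,1]$ is closed at $t=-1$ and open at $t=1$, so it makes one sweep.

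Suppose that $x$ makes $m$ sweeps when all links after $x$ have zero data. Give the next link its reference data multiplied by $\varepsilon$. This replaces $d(x)$ by $\varepsilon d(x/\varepsilon)$. For small $\varepsilon$, the site $x$ keeps its state at each $t_i$, and $\sigma_xx>4\varepsilon$ at those $t_i$ where it is open. By continuity, $\sigma_xx$ crosses all of $[0,4\varepsilon]$ on each interval $[t_i,t_{i+1}]$. Hence $y$ makes $m(b-2)$ sweeps if the link has a slider, and $m$ sweeps otherwise.

By induction, the last site of the wire makes $(b-2)^J$ sweeps, where $J$ is the number of sliders. We have $J=K$ in Layout 1 and $J=K^2$ in Layout 2. Lemma 7(ii) remains valid for the rescaled data, by homogeneity.

**Step 4: the number of active variables for all $t\ge-1$.** It remains to choose $Q$ on the pins. We use the following observation.

(P) *Fix a set of pins, a bounded range of $t$, and all other data. Then $W=0$ on these pins as soon as $\sigma Q$ exceeds some threshold at each of them.*

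Indeed, the solution with $W=0$ imposed there is bounded and does not depend on these values of $Q$. By (3), its multipliers have the right sign when $\sigma Q$ is large.

*Layout 1.* Apply (P) to all pins and $|t|\le1$. For every $t\ge-1$, the array $B-Q$ is supported on coarse sites and sliders, so (3) gives $Z=\sum_pB_pZ_p$, summed over slider sites. The restriction of $B$ to a slider thus solves (5). The four corners of its cell belong to $\Omega$ and have $\sigma=1$, so $v$ is affine and nonnegative. By Lemma 7(ii), the total number of contacts is at most

$$6(2K+2)+2K=14K+12.$$

*Layout 2.* We need two facts.

(a) *If $W=0$ on the pins of strip $\nu$, then each slider of this strip, together with its shields, carries at most six nonzero entries of $B$.*

The array $MW$ is supported on coarse columns and slider columns. Each row of $W$, and hence of $Z$, is therefore affine between these columns and constant after the last one. In rows $i_0$ and $i_1$, the array $Z$ vanishes at all these columns, so it vanishes on both rows.

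The part of $Z$ between the two rows is then decoupled from the rest. It is the unique minimizer of $\langle Z,MZ\rangle$ under the slider and shield constraints of this strip, so it is given by (9). As before $v\ge0$, so each slider has at most two nonzero $\beta_p$. Each of them produces two nonzero entries on the shields. This proves (a).

(b) *For $\nu\le K-2$ there is $T_\nu$, independent of the values of $Q$ on later strips, such that $B=0$ on strips $0,\dots,\nu$ for all $t\ge T_\nu$.*

Let $i^*=r_{7\nu+8}$, and solve (2) without the constraints in rows $i<i^*$. Then $B=0$ in these rows. Write $Q=Q'+Q''$, where $Q'$ is the part in these rows, and put $\kappa=\|\Gamma Q'\|_\infty$. Since $B-Q''$ is supported on rows $i\ge i^*$, the array $P=\Gamma(B-Q'')$ satisfies

$$P_{ij}=(i/i^*)P_{i^*j}\qquad(i\le i^*).$$

Let $(i,j)\in\Omega$ with $i<i^*$. The site $(i^*,j)$ belongs to $\Omega$, has the same sign $\sigma$, and has $\psi=0$. Its constraint and (3) give $\sigma P_{i^*j}\ge-t-\kappa$. For $t\ge0$ it follows that

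$$\sigma W_{ij}\ge t-\frac{i}{i^*}(t+\kappa)-\kappa\ge\frac tn-2\kappa.$$

The omitted constraints therefore hold once $t\ge n(2\kappa+\|\psi\|_\infty)$. This proves (b).

Put $T_{-1}=1$, and set $Q=\Lambda_\nu\sigma$ on the pins of strip $\nu$. We choose increasing sequences $(\Lambda_\nu)$ and $(T_\nu)$ in turn. Take $\Lambda_\nu$ above the threshold in (P) for the pins of all strips from $\nu$ onwards and $-1\le t\le T_{\nu-1}$. Then take $T_\nu$ from (b), with $T_{K-1}=\infty$.

For $|t|\le1$, all pins have $W=0$. For $T_{\nu-1}\le t\le T_\nu$, the strips before $\nu$ are inactive and (a) applies to the strips after $\nu$. Counting the coarse sites, the fine pins, the sliders and shields covered by (a), and those of strip $\nu$, we obtain

$$|\operatorname{supp}B|\le42K^2+2K^2+6K^2+3Kb\le53K^2.$$

**Step 5: conclusion.** Apply Lemma 6 with a large $\lambda_0$. By Step 4, fewer than $s$ variables are active for every $\lambda\ge\lambda_0-1$.

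Let $u$ be the last site of the wire. By Step 3 and (4), the increments of $\lambda-\sigma_uC_u$ over $(b-2)^J$ consecutive subintervals of $[\lambda_0-1,\lambda_0+1]$ alternate strictly in sign. This forces at least $(b-2)^J-1\ge(b-3)^J$ knots larger than $\lambda_0-1$.

The correlations are jointly continuous in $(Y,\lambda)$, so the alternation persists near $Y$. In Layout 1, the $s$-th largest $|C_p|$ is strictly less than $\lambda$ for all $\lambda\ge\lambda_0-1$. This also persists near $Y$, by compactness, since $\widehat{\mathcal E}(\lambda)$ is empty for $\lambda>\|S\|_\infty$. ∎

### A.3 Proofs of the lemmas on integer matrices

**Proof of Lemma 4.**

**Step 1: the circuit.** Let $D$ be a large fixed multiple of 4, and cut the matrix into $D\times D$ tiles. Let $\sigma=\pm1$ be constant on tiles and alternate as on a checkerboard, with $\sigma_{nn}=1$. Then $M\sigma$ is supported on the corner sites of the tiles.

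The sites with $i+j$ even form a rotated square lattice. Two of them are neighbours exactly when they are adjacent in this lattice. The lines $i\pm j\equiv D/2\pmod D$ form a coarser rotated grid, which stays at distance at least $D/4-1$ from the tile corners. In this grid, choose a serpentine self-avoiding path with $K\ge\alpha_1(n/D)^2$ edges that stays away from the border of the matrix. Here $\alpha_1>0$ is absolute.

Follow the path on both sides, at lattice distance one, by two *tracks*. Two track sites are neighbours only if they are consecutive on one track. In the middle of each edge, replace three sites of each track by a doubler, rotated into the direction of travel. In Figure 1, the tracks are the lines $i-j=\pm2$.

The tracks and doublers form the circuit, and all other sites are pins. Each row or column of a tile contains a number of circuit sites bounded independently of $D$. Fix $D$ so large that this number is at most $D/3$, each doubler lies in one tile, and $M\sigma=0$ on the circuit.

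**Step 2: winding.** Let $u_1,u_2$ be the first sites of the tracks. For $f\in\mathbb R^2$, let $W^f$ minimize

$$\tfrac12\langle W,MW\rangle-f_1W_{u_1}-f_2W_{u_2},$$

subject to $W=0$ on the pins and $\sigma W\ge0$ on the switches. The map $f\mapsto W^f$ is continuous and piecewise linear.

The pair $(u_1,u_2)$ and the input and output pairs of the doublers cut the circuit into consecutive parts. Given the value $x$ of one pair, the later values minimize $E=\frac12\langle W,MW\rangle$. Let $W$ be this minimizer and $y(x)$ its value at the next pair. The map $x\mapsto y(x)$ is continuous.

Let $W^0$ be the minimizer under the extra condition $y=0$. It vanishes beyond that pair. Let $g(x)$ be the value of $-MW^0$ at that pair. If $g(x)\ne0$, then $W^0\ne W$. Convexity, and the optimality of $W^0$ in the other coordinates, give

$$0>E(W)-E(W^0)\ge\langle MW^0,W-W^0\rangle\ge-\langle g(x),y(x)\rangle.$$

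So if $g$ has no zero in $\mathbb R^2\setminus\{0\}$, the straight homotopy from $g$ to $y$ has none either. The two maps then have the same degree, whatever lies further along the circuit.

Across a doubler this degree is $\pm2$, by Lemma 8. Across two plain stretches of track, $g(x)=(\kappa_1x_1,\kappa_2x_2)$ with $\kappa_1\kappa_2\ne0$, so the degree is $\pm1$. Here we use that the inverse of a positive definite tridiagonal matrix with nonzero off-diagonal entries has nonzero corner entries. For the first pair, the same argument applies with $g=f$.

As $f$ goes around the boundary of $[-2,2]^2$, the last output pair therefore winds $2^K$ times around the origin. A segment that avoids the origin turns by less than $\pi$. Hence $f\mapsto W^f$ has more than $2^{K-1}$ affine pieces on one side of this square.

**Step 3: a uniform bound.** Let $f\in[-2,2]^2$ and $W=W^f$. Since $W$ minimizes over a cone,

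$$\|\Delta W\|_2^2=f_1W_{u_1}+f_2W_{u_2}\le4\|W\|_\infty.$$

The circuit fills at most a third of each line of a tile. So every circuit site $p$ is a corner of a rectangle in its tile whose other three corners are pins. Thus $\pm W_p$ is a sum of at most $D^2$ entries of $\Delta W$, and $|W_p|\le D\|\Delta W\|_2$. It follows that $\|W\|_\infty\le4D^2$.

**Step 4: the data.** On the side chosen in Step 2, one coordinate $f_k$ varies and the other equals $\pm2$. Reverse the sign of $\sigma$ at the pin that would extend track $k$ backwards. Its only circuit neighbour is $u_k$. On the circuit, $M\sigma$ now equals $\pm2$ at $u_k$ and vanishes elsewhere. Put $Q=-f_{3-k}$ at $u_{3-k}$, and $Q=0$ on the rest of the circuit. The values of $tM\sigma-Q$ at $(u_1,u_2)$ then run along the chosen side as $t$ runs through $[-1,1]$.

In each tile, every pin belongs to a permutation matrix supported on pins. Indeed, delete its row and column. The remaining pins form a bipartite graph with $D-1$ vertices on each side and degrees at least $2D/3-1\ge(D-1)/2$. Hall's theorem gives a perfect matching.

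Adding $D^2$ such permutation matrices in each tile, we obtain an integer array $A$ that vanishes on the circuit, is at least 1 on the pins, and has all row and column sums equal to $D^2$ in every tile.

Let $R=100D^2$ and $\lambda_0=2R$, and let $\Omega$ contain all sites. Put $Q=R\sigma A$ on the pins. Put $\psi=0$ on pins and switches, and $\psi=-R\sigma$ elsewhere.

For $|t|\le1$, the corresponding $W^f$ solves (2). It is feasible by Step 3, it satisfies the KKT conditions on the circuit by definition, and on the pins

$$\sigma B\ge R-64D^2-16>0.$$

Moreover $\sigma(W-\psi)\le R+4D^2<\lambda_0-1$. Lemma 6 therefore applies, and $\sigma C>0$ on $I=(\lambda_0-1,\lambda_0+1)$. By (3) and Step 2, the path has at least $2^{K-1}$ knots in $I$.

**Step 5: the size of the data.** The matrix $Y$ has the integer entries

$$Y_{ij}=\Delta(\lambda_0\sigma+\psi)_{ij}+\sum_{k\ge i,\ l\ge j}Q_{kl}.$$

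The first term is bounded in terms of $D$. So is the effect of the reversed pin and of the one nonzero value of $Q$ on the circuit.

For the rest of the sum, split the tiles that meet the quadrant into four groups: the corner tile, the tiles along each of the two edges, and the remaining tiles. Within each group, the contributions have equal modulus, at most $RD^3$, and alternate in sign. Their total is at most $4RD^3$ in modulus.

Finally, adding a positive integer to $Q_{nn}$ adds it to every entry of $Y$. This leaves $W$ unchanged, because $(n,n)$ is a pin with $\sigma_{nn}=1$. We obtain entries in $\{0,\dots,q\}$, with $q$ depending only on $D$. ∎

**Proof of Lemma 5.** We first show that, for $0\le p\le q$, there is a binary $q\times q$ matrix with all row and column sums equal to $p$ whose partial sums satisfy $\Sigma_{ij}\ge ijp/q$. Reversing the order of its columns then gives a matrix with the opposite inequalities.

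We use induction on $q$. The cases $p=0$ and $p=q$ are trivial. Reversing the columns and exchanging zeros and ones replaces $p$ by $q-p$, so we may assume $0<p\le q/2$. Take a block diagonal matrix whose first block is the $p\times p$ matrix of ones, and whose second block is given by induction for order $q-p$ and sums $p$. If $i\le p$, then $\Sigma_{ij}=i\min(j,p)\ge ijp/q$, and similarly if $j\le p$. Otherwise,

$$\Sigma_{ij}-\frac{ijp}q\ \ge\ p^2+\frac{(i-p)(j-p)p}{q-p}-\frac{ijp}q.$$

The right side is affine in each of $i,j$ and nonnegative at the four corners of $[p,q]^2$, so it is nonnegative. This completes the induction.

Now replace each entry $p=Y_{ij}$ by a block of order $q^2$, made of $q\times q$ copies of one of these two matrices. The block has four corners, indexed by $\{i-1,i\}\times\{j-1,j\}$. Choose $\epsilon\in\{-1,1\}$ so that $C$ has sign $-\epsilon$ at no more than two of them. Use the matrix for which $\epsilon(\Sigma_{kl}-klp/q)\le0$.

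The correlations of the candidate in the statement are

$$C'=q^3\overline C+\Theta.$$

Here $\overline C$ interpolates $C$ bilinearly in each block, and $\Theta$ is the array of partial sums of the binary matrix minus its block means. Each centred copy has zero row and column sums, so it contributes to $\Theta$ only inside itself. Hence $\Theta$ vanishes on block boundaries, and $\epsilon\Theta\le0$ in the block. This gives $\epsilon C'\le q^3\lambda$.

Consider a site at distance $d$ from the boundary of its block. Any two corners have total interpolation weight at most $1-d/q^2$ there. Also $|\Theta|\le qd$, since $\Theta$ changes by at most $q$ in one horizontal or vertical step. As $\lambda\ge1$,

$$-\epsilon C'\le q^3\lambda\,(1-d/q^2)+qd\le q^3\lambda.$$

At the block corners, which contain the support of the candidate, we have $C'=q^3C$. Thus (1) holds at $q^3\lambda$. ∎

### A.4 Proofs of the main results

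**Proof of Proposition 1.** By (1), the values of $\lambda$ that give one sign pattern form an interval on which the path is affine, as observed in [11]. Hence

$$m(n,s)\le\sum_{k<s}2^k\binom{n^2}k\le(2en^2/s)^s.$$

For the lower bound we apply Lemma 3 with $b=\lfloor(n/(700K))^{1/4}\rfloor$ and $n$ large. Let $\eta>0$ be a small absolute constant.

If $27\le s\le\sqrt n$, take $K=\lfloor(s-13)/14\rfloor\ge s/40$. Then $b-3\ge n^{1/9}$. Lemma 3(i) gives at least $n^{s/360}\ge(2en^2/s)^{s/720}$ knots, on an open set and for either stopping rule.

If $\sqrt n<s\le\eta n^2$, take $K=\lfloor\sqrt{s/54}\rfloor$. Then $s/60\le K^2<s/53$ and $b\le n^{3/16}\le K$. Since $n/(700K)\ge(n^2/s)^{1/2}/100$, a small enough $\eta$ ensures that $b\ge5$ and $b-3\ge(2en^2/s)^{1/9}$. Lemma 3(ii) gives at least $(2en^2/s)^{s/540}$ knots.

If $s>\eta n^2$, then $m(n,s)\ge m(n,\lfloor\eta n^2\rfloor)$, which is exponential in $n^2$ by the previous case. Since $(2en^2/s)^s\le(2e)^{n^2}$, the bound follows after decreasing $\alpha$. ∎

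**Proof of Proposition 2.** Let $n_1$ be the largest multiple of $D$ such that $n_2=q^2n_1$ satisfies $n_2^2<s$. For large $s$, Lemmas 4 and 5 give a binary matrix of order $n_2$ with at least $2^{\alpha s}$ knots, for an absolute $\alpha>0$.

Extend this matrix and its solutions by zeros to order $n$. The new correlation at $(i,j)$ is the old one at $(\min(i,n_2),\min(j,n_2))$, so (1) still holds. The path is unchanged and never has $s$ active variables, which proves the first claim.

The second claim follows by taking $s=n^2$, since a complete path has at most $3^{n^2}$ sign patterns. ∎
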